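\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\G}{\mathbf{\Gamma}}
\newcommand{\Ps}{\mathbf{\Psi}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cG}{c_{\Gamma}}
\newcommand{\cP}{c_{\Psi}}
\newcommand{\cX}{c_{\bs X}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\mnorm}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1
  \vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\title{A Short Proof of Graph Recovery by\\
Generalized Score Matching for Non-Negative Data}
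\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalizing constant of a Gaussian distribution truncated to $\R_+^m$ is
generally intractable, but score matching can estimate the parameters without it.
\citet{yu19} showed that a regularized generalized score matching estimator
recovers the conditional independence graph from order $d^2\log m$ observations,
where $d$ bounds the degree. We give a short proof of this theorem from first
principles. All random terms are placed in one convex class and treated by one
Chernoff bound, and the optimization step is reduced to one scalar inequality.
We also show that the published error bound lacks a factor of $2$: the theorem
holds with this factor and is false with any smaller one.
\end{abstract}

\section{Introduction}

Score matching goes back to \citet{hyv05}, who proposed fitting a density through
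the gradient of its logarithm, in which the normalizing constant does not appear.
For data in $\R_+^m=[0,\infty)^m$, \citet{hyv07} weighted the $j$-th term of the
loss by $x_j^2$, so that integration by parts leaves no boundary term.
\emph{Generalized score matching} \citep{yu18,yu19} allows other weights
$h_j(x_j)$, including bounded ones.

A leading application is the truncated Gaussian graphical model (GGM). For a
positive definite matrix $\K$, write $\bs X\sim\mathrm{TN}(\bs\mu,\K)$ if $\bs X$
has density
\begin{equation}\label{eq:density}
p(\bs x)\propto\exp\Big\{-\tfrac12(\bs x-\bs\mu)^\top\K(\bs x-\bs\mu)\Big\}
\ind{\bs x\in\R_+^m}.
\end{equation}
The conditional independence graph of $\bs X$ is given by the support of $\K$.
\citet{lin16} estimated this support by $\ell_1$-penalized score matching with
weights $x_j^2$. Their guarantee asks for order $d^2\log^8m$ observations when the
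columns of $\K$ have at most $d$ non-zero entries. The main theorem of
\citet[Theorem~16]{yu19}, which has a precursor in \citet{yu18}, lowers this to
$d^2\log m$ for bounded weights. It also permits an enlargement of the diagonal of
the quadratic loss, which ensures that a minimizer exists. Later work treats other
domains \citep{yu20} and contaminated data \citep{sch25}.

The simplest proof of the theorem known to us is the original one. It imports a
deterministic recovery result, Theorem~1 of \citet{lin16}. To verify the
hypotheses, it bounds the sub-Gaussian parameter of $X_j$ using the moment
generating function of \citet{tal61} and the log-concavity of marginals. It then
converts between this parameter, a sub-Gaussian norm and a sub-exponential norm
\citep{bul00,ver12}, and applies three different tail inequalities to three
families of sample averages.

Our proof keeps the division into a deterministic and a probabilistic step, but
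uses none of these results. It rests on three observations.
\begin{enumerate}
\item The entries of the Hessian of the loss, and of its gradient at the true
parameter, all belong after scaling to the convex class
$\B=\{Y:\E e^{|Y|}\le e\}$. By convexity it is enough to check this for $X_j^2$,
and the midpoint argument of \citet{mau91} does so directly. No conversions between
norms are needed, and the linear term of the loss needs no separate analysis.
\item The sample size condition confines all deviations to the Gaussian range of
Bernstein's inequality. One Chernoff bound, at one deviation level, then covers
every average and also the enlarged diagonal.
\item In the primal-dual witness method \citep{wai09,rav11}, all errors can be
collected in one remainder vector. A linear inequality for its norm gives both the
support inclusion and the error bound. No sample matrix is inverted, and strict
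dual feasibility is not required.
\end{enumerate}
Maurey's argument uses the midpoint Pr\'ekopa--Leindler inequality, whose classical
one-paragraph proof we include.

Section~\ref{sec:estimator} defines the estimator. Section~\ref{sec:theory} states
the theorem, explains why one constant in the published version must be corrected,
and gives an extension to an unknown mean. The proof is in
Appendix~\ref{app:proofs}, with three auxiliary inequalities proved in
Appendix~\ref{app:aux}.

\subsection{Notation}

Vectors and matrices are in bold, and $\bs e_j$ is the $j$-th standard basis
vector. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For matrices,
$\mnorm{\cdot}_\infty$ is the largest absolute row sum, $\mnorm{\cdot}_2$ the
spectral norm and $\mnorm{\cdot}_F$ the Frobenius norm. The set of indices of
non-zero entries is $S(\cdot)$. The data are i.i.d.\ copies
$\bs X^{(1)},\dots,\bs X^{(n)}$ of $\bs X$, and
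$\E_nf(\bs X)=n^{-1}\sum_if(\bs X^{(i)})$. Throughout, $m\ge2$.

\section{Regularized Generalized Score Matching}\label{sec:estimator}

Let $\bs X\sim\mathrm{TN}(\bs\mu_0,\K_0)$, with density $p_0$. In the
\emph{centered} case $\bs\mu_0=\bs0$ is known, and we put $\bs Z=\bs X$ and
$\Ps_0=\K_0$. In the \emph{non-centered} case we put $\bs Z=(\bs X^\top,-1)^\top$
and $\Ps_0=[\K_0,\bs\eta_0]^\top\in\R^{(m+1)\times m}$, where
$\bs\eta_0=\K_0\bs\mu_0$. In both cases the $j$-th column $\bs\psi_{0,j}$ of
$\Ps_0$ satisfies
\begin{equation}\label{eq:score}
\partial_j\log p_0(\bs x)=-\bs z^\top\bs\psi_{0,j},
\end{equation}
where $\bs z$ is formed from $\bs x$ as $\bs Z$ is from $\bs X$.

The weights $h_1,\dots,h_m$ are locally absolutely continuous functions on $\R_+$
with
\begin{equation}\label{eq:h}
h_j(0)=0,\qquad 0<h_j\le M\ \text{ a.e.},\qquad |h_j'|\le M'\ \text{ a.e.}
\end{equation}
This includes all weights allowed in Theorem~16 of \citet{yu19}, where in addition
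$h_j'\ge0$. The generalized score matching loss is a sum over columns of quadratic
functions with coefficients
\[
\G_j=\E_n\big[h_j(X_j)\bs Z\bs Z^\top\big],\qquad
\bs g_j=\E_n\big[h_j'(X_j)\bs Z+h_j(X_j)\bs e_j\big].
\]

\begin{definition}
For a \emph{multiplier} $\delta>1$, let $\G_j^\delta$ be $\G_j$ with its first $m$
diagonal entries multiplied by $\delta$. For $\lambda>0$, the estimator $\hat\Ps$
minimizes
\begin{equation}\label{eq:loss}
\sum_{j=1}^m\Big(\tfrac12\bs\psi_j^\top\G_j^\delta\bs\psi_j-\bs g_j^\top\bs\psi_j
+\lambda\|\bs\psi_j\|_1\Big)
\end{equation}
over all matrices $\Ps=[\bs\psi_1,\dots,\bs\psi_m]$. Its first $m$ rows form
$\hat\K$, and in the non-centered case its last row is $\hat{\bs\eta}^\top$.
\end{definition}

This is the estimator analyzed in \citet[Section~6]{yu19}. As in that analysis,
symmetry of $\hat\K$ is not imposed.

\section{Theory for Truncated GGMs}\label{sec:theory}

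The guarantees involve the following population quantities. They are those of
\citet{yu19}, written one diagonal block at a time.

\begin{definition}
Let $S_0=S(\Ps_0)$, $S_j=S(\bs\psi_{0,j})$ and $\G_{0,j}=\E\G_j$, and set
\[
d=\max_j|S_j|,\qquad \cP=\max_j\|\bs\psi_{0,j}\|_1,\qquad
\cX=2\max_j\Big(2\sqrt{(\K_0^{-1})_{jj}}+\sqrt e\,\E X_j\Big).
\]
The \emph{irrepresentability condition} holds with parameter $\alpha\in(0,1]$ if,
for every $j$, the matrix $(\G_{0,j})_{S_jS_j}$ is invertible and
$\mnorm{(\G_{0,j})_{S_j^cS_j}((\G_{0,j})_{S_jS_j})^{-1}}_\infty\le1-\alpha$.
We then write $\cG=\max_j\mnorm{((\G_{0,j})_{S_jS_j})^{-1}}_\infty$.
\end{definition}

\subsection{Truncated Centered GGMs}

\begin{theorem}\label{thm:main}
Let $\bs X\sim\mathrm{TN}(\bs0,\K_0)$ and $c=\cX$. Assume \eqref{eq:h} and the
irrepresentability condition with parameter $\alpha$, and take a multiplier with
\begin{equation}\label{eq:delta}
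1<\delta<2-\Big(1+4e\max\big\{6\log m/n,\sqrt{6\log m/n}\big\}\Big)^{-1}.
\end{equation}
Let $\tau>3$ and
\begin{equation}\label{eq:nlambda}
n\ge\Big(\frac{80M\cG c^2d}{\alpha}\Big)^2\tau\log m,\qquad
\lambda\ge\frac{80}{\alpha}\big(M\cP c^2+M'c+M\big)\sqrt{\frac{\tau\log m}{n}}.
\end{equation}
Put $\Delta=2\cG\lambda/(2-\alpha)$. With probability at least $1-m^{3-\tau}$:
\begin{enumerate}
\item[(a)] The minimizer $\hat\Ps$ of \eqref{eq:loss} is unique,
$S(\hat\Ps)\subseteq S_0$, and
\[
\|\hat\Ps-\Ps_0\|_\infty\le\Delta,\quad
\mnorm{\hat\Ps-\Ps_0}_F\le\Delta\sqrt{|S_0|},\quad
\mnorm{\hat\K-\K_0}_2\le\Delta\min\big(\sqrt{|S_0|},d\big).
\]
\item[(b)] If all non-zero entries of $\Ps_0$ exceed $\Delta$ in absolute value,
then $\hat\Ps$ has the same support and the same signs as $\Ps_0$.
\end{enumerate}
\end{theorem}

Here $\Ps_0=\K_0$ and $\hat\Ps=\hat\K$. The range of multipliers and the
probability are exactly those in Theorem~16 of \citet{yu19}. The conditions
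\eqref{eq:nlambda} are theirs, with explicit constants in place of
$\mathcal O(\cdot)$ and with one redundant term removed from each. The factor of
order $1/\alpha$ in $\lambda$ is absorbed into $\mathcal O(\cdot)$ in their
statement and is displayed in their proof.

The conclusions differ in one place: the published statement has
$\cG\lambda/(2-\alpha)$ where we have $\Delta$. That value is too small, because
the penalty alone can cause a bias of $\cG\lambda$.

\begin{example}\label{ex:sharp}
Let $\K_0=\mathbf I_m$ and $h_j(x)=\min(x,1)$. For any $0<C<2$, both (a) and (b)
fail for suitable $\alpha$ and $\lambda$ if $\Delta$ is replaced by
$C\cG\lambda/(2-\alpha)$. This is so however large the numerical constants in
\eqref{eq:nlambda} are made.
\end{example}

The proof is in Appendix~\ref{app:examples}. The correction costs nothing in
attainable accuracy. Indeed, if $\lambda$ satisfies \eqref{eq:nlambda} with $160$
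in place of $80$, then Theorem~\ref{thm:main} shows that the estimator with penalty
$\lambda/2$ obeys the published bounds exactly as printed.\footnote{The published
constant is inherited from \citet{lin16}. It also appears in the 2022 preprint of
\citet{det22}, which adapts their argument to Lyapunov models. We recall, but have
not confirmed, that a later version of that paper has the factor $2$. We claim no
priority for the corrected value.}

\subsection{Truncated Non-Centered GGMs}

The same proof covers an unknown mean parameter.

\begin{theorem}\label{thm:noncentered}
Theorem~\ref{thm:main} holds for $\bs X\sim\mathrm{TN}(\bs\mu_0,\K_0)$ and the
non-centered estimator, with $c=\max(\cX,1)$.
\end{theorem}

\begin{remark}
This is the counterpart of Theorem~17 of \citet{yu19}, whose proof is only outlined
there. Besides the factor $2$, it differs in two ways. First, that statement uses
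$c=\cX$. We take $c\ge1$ to account for the constant coordinate of $\bs Z$, so our
non-centered conditions are more demanding than the printed ones when $\cX<1$.
Second, that statement bounds $\|\hat{\bs\eta}-\bs\eta_0\|_2$ with the factor
$\min(\sqrt{|S_0|},d)$. Part (a) gives the factor $\sqrt{|S_0|}$, and the next
example rules out the factor $d$.
\end{remark}

\begin{example}\label{ex:eta}
Let $\K_0=\mathbf I_m$ and $h_j(x)=\min(x,1)$, and let all entries of $\bs\eta_0$
equal a small $\epsilon>0$. Then $d$, $\alpha$ and $\cG$ do not depend on $m$. Yet
for small fixed $\lambda$, as $n\to\infty$, the error
$\|\hat{\bs\eta}-\bs\eta_0\|_2$ converges in probability to $C'\lambda\sqrt m$,
where $C'>0$ does not depend on $m$.
\end{example}

\section{Discussion}

The proof draws on two properties of the model. The score \eqref{eq:score} is
linear, which makes the gradient of the loss at the true parameter a mean-zero
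combination of the products $h_j(X_j)Z_kZ_\ell$ and terms of lower order. The
density is strongly log-concave, which puts these products in $\B$ after scaling.
The factor $M\cP c^2+M'c+M$ in the choice of $\lambda$ is then simply a bound on
the total weight of the combination. We have not tried to optimize the constant
$80$, and we have not treated the symmetric or profiled estimators used in the
experiments of \citet{yu19}.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:noncentered}}

We begin with the deterministic step, for a single column. As in \citet{wai09} and
\citet{lin16}, we minimize over the true support and check that the result is a
global minimizer.

\begin{lemma}\label{lem:det}
Let $\bs\psi$ have support $S$ with $1\le|S|\le d$. Let $\A_0$ be a square matrix
with $\mnorm{(\A_{0,SS})^{-1}}_\infty\le\cG$ and
$\mnorm{\A_{0,S^cS}(\A_{0,SS})^{-1}}_\infty\le1-\alpha$, where $\alpha\in(0,1]$.
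If $\A$ is symmetric positive definite and
\begin{equation}\label{eq:det}
\|\A-\A_0\|_\infty\le\frac{\alpha}{4\cG d},\qquad
\|\A\bs\psi-\bs g\|_\infty\le\frac{\alpha\lambda}{4},
\end{equation}
then the unique minimizer $\hat{\bs\psi}$ of
$\frac12\bs\theta^\top\A\bs\theta-\bs g^\top\bs\theta+\lambda\|\bs\theta\|_1$
is supported in $S$, and
$\|\hat{\bs\psi}-\bs\psi\|_\infty\le2\cG\lambda/(2-\alpha)$.
\end{lemma}

\begin{proof}
Let $\bs\psi+\bs u$ be the minimizer among vectors supported in $S$. The gradient
of the quadratic part at this point is
\[
\bs v=\A_0\bs u+\bs r,\qquad\text{where}\quad
\bs r=(\A-\A_0)\bs u+(\A\bs\psi-\bs g).
\]
Put $R=\lambda+\|\bs r\|_\infty$. Optimality on $S$ gives
$\|\bs v_S\|_\infty\le\lambda$, so $\|\A_{0,SS}\bs u_S\|_\infty\le R$. The two
assumptions on $\A_0$ then yield
\[
\|\bs u\|_\infty\le\cG R,\qquad
\|\bs v_{S^c}\|_\infty\le(1-\alpha)R+\|\bs r\|_\infty=(2-\alpha)R-\lambda.
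\]
The first bound and \eqref{eq:det} give $R\le\lambda+\alpha R/4+\alpha\lambda/4$,
whence
\[
R\le\frac{4+\alpha}{4-\alpha}\,\lambda\le\frac{2\lambda}{2-\alpha}.
\]
Thus $\|\bs v_{S^c}\|_\infty\le\lambda$, which is the optimality condition off $S$.
So $\hat{\bs\psi}=\bs\psi+\bs u$, and the bound on $\bs u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:noncentered}]
Put $t=\sqrt{2\tau\log m/n}$ and $b=M\cP c^2+M'c+M$. As $56\sqrt2<80$,
condition \eqref{eq:nlambda} implies
\begin{equation}\label{eq:t}
14tMc^2\le\frac{\alpha}{4\cG d},\qquad 14tb\le\frac{\alpha\lambda}{4}.
\end{equation}
The entries of $\G_j$ and of $\G_j\bs\psi_{0,j}-\bs g_j$ are the sample averages of
\[
V_{jk\ell}=h_j(X_j)Z_kZ_\ell,\qquad
W_{jk}=h_j(X_j)Z_k\bs Z^\top\bs\psi_{0,j}-h_j'(X_j)Z_k-h_j(X_j)\ind{k=j}.
\]

\smallskip\noindent\emph{Moments.}
The class $\B=\{Y:\E e^{|Y|}\le e\}$ is convex and contains the constant $1$. If
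$Y\in\B$ and $|Y'|\le|Y|$, then $Y'\in\B$. Moreover $Z_k^2/c^2\in\B$, by
Lemma~\ref{lem:moment} for $k\le m$, and because $c\ge1$ for the extra coordinate
of the non-centered case. Since $|xy|\le(x^2+y^2)/2$, the class also contains
$|Z_kZ_\ell|/c^2$ and $|Z_k|/c$. By \eqref{eq:h}, $|W_{jk}|$ is bounded by a
non-negative combination of these variables and $1$, with total weight at most $b$.
Hence
\[
V_{jk\ell}/(Mc^2)\in\B,\qquad W_{jk}/b\in\B.
\]
In particular $|\E V_{jk\ell}|\le Mc^2$ by Jensen's inequality. By
\eqref{eq:score}, as functions of $\bs x$ we have
$W_{jk}\,p_0=-\partial_j\big(h_j(x_j)z_kp_0\big)$ a.e.\ on $\R_+^m$. The
differentiated function is locally absolutely continuous in $x_j$ and vanishes at
$x_j=0$ and as $x_j\to\infty$. So $\E W_{jk}=0$ by Fubini's theorem.

\smallskip\noindent\emph{Deviations.}
The set $S_j$ contains $j$ and so is not empty. Reading off a diagonal entry of the
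product $((\G_{0,j})_{S_jS_j})^{-1}(\G_{0,j})_{S_jS_j}$ gives $1\le\cG Mc^2$, so
\eqref{eq:t} forces $t\le1$. We may therefore apply Lemma~\ref{lem:chernoff} to
each of the at most $m(m+1)(m+2)\le3m^3$ variables above. Outside an event of
probability at most $6m^{3-2\tau}\le m^{3-\tau}$, we have for all $j$
\[
\|\G_j-\G_{0,j}\|_\infty\le3tMc^2,\qquad
\|\G_j\bs\psi_{0,j}-\bs g_j\|_\infty\le3tb.
\]

\smallskip\noindent\emph{The multiplier.}
Since $6\log m/n\le t^2\le1$ and $4e<11$, condition \eqref{eq:delta} gives
$\delta-1\le11t/(1+11t)$. The diagonal entries of $\G_j$ are at most $(1+3t)Mc^2$,
so the diagonal matrix $\G_j^\delta-\G_j$ has entries in $[0,11tMc^2]$. As
$M\cP c^2\le b$, it follows that
\begin{equation}\label{eq:dev}
\|\G_j^\delta-\G_{0,j}\|_\infty\le14tMc^2,\qquad
\|\G_j^\delta\bs\psi_{0,j}-\bs g_j\|_\infty\le14tb.
\end{equation}
Also, $\G_j$ is positive semidefinite with an a.s.\ positive diagonal. So
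$\bs v^\top\G_j^\delta\bs v=0$ forces $v_1=\dots=v_m=0$, and then $\bs v=\bs0$.
That is, $\G_j^\delta$ is a.s.\ positive definite.

\smallskip\noindent\emph{Conclusion.}
By \eqref{eq:t} and \eqref{eq:dev}, Lemma~\ref{lem:det} applies to every summand
of \eqref{eq:loss}. Hence $\hat\Ps$ is unique, $S(\hat\Ps)\subseteq S_0$ and
$\|\hat\Ps-\Ps_0\|_\infty\le\Delta$. This gives (b) and the Frobenius bound, which
also bounds the spectral norm. Finally, $\K_0$ is symmetric, so every row and every
column of $\mathbf D=\hat\K-\K_0$ has at most $d$ non-zero entries. Therefore
$\mnorm{\mathbf D}_2\le
(\mnorm{\mathbf D}_\infty\mnorm{\mathbf D^\top}_\infty)^{1/2}\le d\Delta$.
\end{proof}

\subsection{Proofs for the Examples}\label{app:examples}

These arguments are not used in the proof of the theorems. We write
$h(x)=\min(x,1)$.

\begin{proof}[Proof for Example \ref{ex:sharp}]
The coordinates are i.i.d.\ and $S_j=\{j\}$. The $j$-th column of $\G_{0,j}$ has
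$j$-th entry $\beta=\E[h(X_1)X_1^2]$, and its other entries equal
$\beta'=\E[X_1]\,\E[h(X_1)X_1]$. Both $x$ and $xh(x)$ are strictly increasing, so
$0<\beta'<\beta$. Thus $\cG=1/\beta$, and the irrepresentability condition holds
for every $0<\alpha\le1-\beta'/\beta$. Choose such an $\alpha$ with $C<2-\alpha$.
(For the published value $C=1$, every admissible $\alpha$ will do.) Fix $\lambda$
with $\beta<\lambda<(2-\alpha)\beta/C$, and fix $\tau>3$.

For large $n$, condition \eqref{eq:nlambda} holds, whatever its numerical
constants. Since $\E W_{jk}=0$, we have $\E\bs g_j=\G_{0,j}\bs e_j$, and the law of
large numbers gives $\|\bs g_j\|_\infty\to\beta<\lambda$. Hence $\hat\K=\mathbf0$
with probability tending to one. On that event the error is
$1>C\cG\lambda/(2-\alpha)$, so the modified (a) fails. The same inequality shows
that the hypothesis of the modified (b) holds, although $S(\hat\K)$ is empty.
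\end{proof}

\begin{proof}[Proof for Example \ref{ex:eta}]
Here $S_j=\{j,m+1\}$ and $d=2$. By independence, each row of
$(\G_{0,j})_{S_j^cS_j}$ is $-\E X_1$ times the last row of
$\mathbf H=(\G_{0,j})_{S_jS_j}$. As $\epsilon\to0$ we have
$\E X_1\to\sqrt{2/\pi}<1$, so we may take $\alpha=1-\E X_1$. The $2\times2$ matrix
$\mathbf H$ does not depend on $j$ or $m$. It is positive definite with negative
off-diagonal entries, so its inverse has positive entries.

Fix $\lambda$ with $\Delta<\min(\epsilon,1)$ and let $n\to\infty$, so that
$\delta\to1$. By Theorem~\ref{thm:noncentered} with $\tau=\log n$, the support and
signs of $\hat\Ps$ are correct with probability tending to one. The optimality
conditions and the law of large numbers then give
$(\hat{\bs\psi}_j-\bs\psi_{0,j})_{S_j}\to-\lambda\mathbf H^{-1}(1,1)^\top$ in
probability. Take $C'$ to be the last entry of $\mathbf H^{-1}(1,1)^\top$.
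\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

The three arguments in this appendix are classical. The first is the usual Chernoff
computation; see, e.g., \citet[Chapter~2]{bou13}.

\begin{lemma}\label{lem:chernoff}
If $\E e^{|Y|}\le e$ and $0<t\le1$, then $\P(|\E_nY-\E Y|>3t)\le2e^{-nt^2}$.
\end{lemma}

\begin{proof}
The exponential series gives $e^{tY}\le1+tY+t^2(e^{|Y|}-1)$, so
$\E e^{tY}\le\exp(t\,\E Y+2t^2)$. By independence and Markov's inequality,
$\P(\E_nY-\E Y>3t)\le\exp(2nt^2-3nt^2)$. The same holds for $-Y$.
\end{proof}

The second is the midpoint case of the Pr\'ekopa--Leindler inequality
\citep{pre71,lei72}, with the standard proof by level sets; see \citet{gar02}.
We use the convention $0\cdot\infty=0$.

\begin{lemma}\label{lem:PL}
If $f_1,f_2,w:\R^m\to[0,\infty]$ are Borel and
$f_1(\bs x)f_2(\bs y)\le w\big(\frac{\bs x+\bs y}2\big)^2$ for all $\bs x,\bs y$,
then $\int f_1\int f_2\le(\int w)^2$.
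\end{lemma}

\begin{proof}
Let $m=1$, and write $|\cdot|$ for Lebesgue measure. By monotone convergence we may
assume that $f_1$ and $f_2$ are bounded, and we may assume that neither is
identically zero. After multiplying them by reciprocal constants, they have the
same supremum $T$. For $0<u<T$, take non-empty compact sets
$A_i\subseteq\{f_i>u\}$. Then $\{w>u\}\supseteq(A_1+A_2)/2$. The set $A_1+A_2$
contains $A_1+\min A_2$ and $\max A_1+A_2$, which share only one point. So
$|\{w>u\}|\ge(|A_1|+|A_2|)/2$. Taking suprema over $A_1,A_2$ and integrating over
$u$ gives $\int w\ge(\int f_1+\int f_2)/2\ge(\int f_1\int f_2)^{1/2}$.
For $m>1$, the case $m=1$ shows that the hypothesis persists when the last
coordinate is integrated out of all three functions. Induction finishes the proof.
\end{proof}

The third is the argument of \citet{mau91}, applied to a half-space; see also
\citet{bob00}.

\begin{lemma}\label{lem:moment}
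Let $\bs X\sim\mathrm{TN}(\bs\mu,\K)$, $a=\E X_k$ and
$\sigma=\sqrt{(\K^{-1})_{kk}}$. Then $\E\exp(X_k^2/c^2)\le e$ for every
$c\ge2a+2\sigma$.
\end{lemma}

\begin{proof}
The orthant is convex, so the parallelogram law and the Cauchy--Schwarz inequality
show that the density \eqref{eq:density} satisfies
\[
p\Big(\frac{\bs x+\bs y}{2}\Big)^2
\ge p(\bs x)p(\bs y)\,e^{(\bs x-\bs y)^\top\K(\bs x-\bs y)/4}
\ge p(\bs x)p(\bs y)\,e^{(x_k-y_k)^2/(4\sigma^2)}.
\]
Let $U(\bs x)=\max(x_k-2a,0)/(2\sigma)$. Lemma~\ref{lem:PL} applies with
$f_1=pe^{U^2}$, $f_2(\bs y)=p(\bs y)\ind{y_k\le2a}$ and $w=p$. Markov's inequality
gives $\int f_2\ge1/2$, so $\E e^{U(\bs X)^2}\le2$. Finally,
$0\le X_k/c\le(a+\sigma U(\bs X))/(a+\sigma)$, and $u\mapsto e^{u^2}$ is convex and
increasing on $\R_+$. Hence
$\E\exp(X_k^2/c^2)\le(ae+2\sigma)/(a+\sigma)\le e$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bobkov and Ledoux(2000)]{bob00}
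S.~G. Bobkov and M.~Ledoux.
From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities.
\emph{Geometric and Functional Analysis}, 10:1028--1052, 2000.

\bibitem[Boucheron et~al.(2013)]{bou13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Buldygin and Kozachenko(2000)]{bul00}
V.~V. Buldygin and Yu.~V. Kozachenko.
\emph{Metric Characterization of Random Variables and Random Processes}.
American Mathematical Society, 2000.

\bibitem[Dettling et~al.(2022)]{det22}
P.~Dettling, M.~Drton, and M.~Kolar.
On the lasso for graphical continuous Lyapunov models. arXiv:2208.13572, 2022.

\bibitem[Gardner(2002)]{gar02}
R.~J. Gardner. The Brunn--Minkowski inequality.
\emph{Bulletin of the American Mathematical Society}, 39(3):355--405, 2002.

\bibitem[Hyv\"arinen(2005)]{hyv05}
A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching.
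\emph{Journal of Machine Learning Research}, 6:695--709, 2005.

\bibitem[Hyv\"arinen(2007)]{hyv07}
A.~Hyv\"arinen. Some extensions of score matching.
\emph{Computational Statistics \& Data Analysis}, 51(5):2499--2512, 2007.

\bibitem[Leindler(1972)]{lei72}
L.~Leindler. On a certain converse of H\"older's inequality II.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 33:217--223, 1972.

\bibitem[Lin et~al.(2016)]{lin16}
L.~Lin, M.~Drton, and A.~Shojaie.
Estimation of high-dimensional graphical models using regularized score matching.
\emph{Electronic Journal of Statistics}, 10(1):806--854, 2016.

\bibitem[Maurey(1991)]{mau91}
B.~Maurey. Some deviation inequalities.
\emph{Geometric and Functional Analysis}, 1:188--197, 1991.

\bibitem[Pr\'ekopa(1971)]{pre71}
A.~Pr\'ekopa. Logarithmic concave measures with application to stochastic
programming. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 32:301--316, 1971.

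\bibitem[Ravikumar et~al.(2011)]{rav11}
P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu.
High-dimensional covariance estimation by minimizing $\ell_1$-penalized
log-determinant divergence. \emph{Electronic Journal of Statistics}, 5:935--980,
2011.

\bibitem[Schwank et~al.(2025)]{sch25}
R.~Schwank, A.~McCormack, and M.~Drton. Robust score matching.
arXiv:2501.05105, 2025.

\bibitem[Tallis(1961)]{tal61}
G.~M. Tallis. The moment generating function of the truncated multi-normal
distribution. \emph{Journal of the Royal Statistical Society, Series B},
23(1):223--229, 1961.

\bibitem[Vershynin(2012)]{ver12}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing}, pages 210--268. Cambridge University Press, 2012.

\bibitem[Wainwright(2009)]{wai09}
M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery
using $\ell_1$-constrained quadratic programming (Lasso).
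\emph{IEEE Transactions on Information Theory}, 55(5):2183--2202, 2009.

\bibitem[Yu et~al.(2018)]{yu18}
S.~Yu, M.~Drton, and A.~Shojaie.
Graphical models for non-negative data using generalized score matching.
In \emph{Proceedings of AISTATS}, PMLR 84, 2018. arXiv:1802.06340.

\bibitem[Yu et~al.(2019)]{yu19}
S.~Yu, M.~Drton, and A.~Shojaie. Generalized score matching for non-negative data.
\emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1812.10551.

\bibitem[Yu et~al.(2020)]{yu20}
S.~Yu, M.~Drton, and A.~Shojaie. Generalized score matching for general domains.
arXiv:2009.11428, 2020.

\end{thebibliography}

\end{document}
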